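# Sharp Order of Markovian Iteration for $Z$-Coupled FBSDEs with Hölder Coefficients and Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the Markovian iteration for forward-backward stochastic differential equations (FBSDEs) whose drift depends on $(X,Y,Z)$ and whose diffusion is a nondegenerate function of time. For scalar equations with Lipschitz coefficients, Huang and Oosterlee obtained, under contraction conditions, a mean-square error $O(h+\rho^{M-1})$ after $M$ iterations with step size $h$.

We allow arbitrary dimensions. The drift and driver are $\alpha$-Hölder in $x$ and Lipschitz in $(y,z)$, the coefficients are $\beta$-Hölder in time, and the terminal function has a bounded $\alpha$-Hölder gradient. If the iterated drifts obey a uniform bound on their growth and oscillation, the mean-square error at the grid points is $O(h^{2\gamma}+C^M/M!)$, where $\gamma=\min\{\beta,(1+\alpha)/2\}$. This exponent is optimal, and $\alpha=\beta=1$ gives strong order one. We verify the bound on the drifts for short horizons and for weak coupling. We also verify it on every horizon when the coupling is bounded, or when the data are bounded and the drift is sublinear in $z$. For bounded data and linear growth in $z$, the same rates hold on every horizon once $z$ is clipped in the drift at a sufficiently high level.

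## 1 Introduction

Let $W$ be a $d_3$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$. This paper concerns the approximation of the coupled FBSDE

$$
\begin{aligned}
X_t&=x_0+\int_0^t b(s,X_s,Y_s,Z_s)\,ds+\int_0^t\sigma(s)\,dW_s,\\
Y_t&=g(X_T)+\int_t^T f(s,X_s,Y_s,Z_s)\,ds-\int_t^TZ_s\,dW_s,
\end{aligned}\tag{1.1}
$$

where $(X,Y,Z)$ is adapted with values in $\mathbb R^{d_1}\times\mathbb R^{d_2}\times\mathbb R^{d_2\times d_3}$. Write $a=\sigma\sigma^\top$, $\mathcal L_t=\frac12a(t):\nabla^2$, and $\nabla u$ for the Jacobian of $u$. The associated parabolic system is

$$
\partial_tu+\mathcal L_tu+\nabla u\,b(t,x,u,v)+f(t,x,u,v)=0,\qquad v=\nabla u\,\sigma,\qquad u(T,\cdot)=g. \tag{1.2}
$$

Its solution decouples (1.1) through $Y_t=u(t,X_t)$ and $Z_t=v(t,X_t)$.

Coupled FBSDEs were first solved on short horizons by Antonelli [2]. Nondegenerate noise allows long horizons, as shown by Ma, Protter and Yong [20] and Delarue [9]. It also allows coefficients that are irregular in $x$ [19].

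For decoupled Lipschitz equations, the Euler scheme has strong order $1/2$ [5, 25]. Gobet and Labart [14] obtained first-order error expansions for smooth coefficients, and singular drifts are treated in [18]. For coupled equations, Delarue and Menozzi [11] constructed a space-time scheme, and Bender and Zhang [4] introduced the Markovian iteration for $Y$-coupling. Recent work includes a posteriori bounds under strong $Z$-coupling with a bounded drift and a smooth solution [3], adaptive grids under a contraction condition [26], and fictitious play in continuous time [1].

The closest work is that of Huang and Oosterlee [15]. They extend the Markovian iteration to (1.1) in dimension one, with Lipschitz coefficients and $g\in C^{1,1}$. They impose smallness conditions and assume regularity of the exact solution. Their mean-square error is $O(h+\rho^{M-1})$ for some $\rho<1$.

We study the same scheme in any dimension, with coefficients that are $\alpha$-Hölder in $x$ and $\beta$-Hölder in time, and with $\nabla g$ bounded and $\alpha$-Hölder. The smallness conditions are replaced by a bound on the iterated drifts, with a constant of any size (Assumption 2). The regularity of the exact solution is then proved. Our main result, Theorem 3.8, is

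$$
\max_i\mathbb E\big[|X_{t_i}-X_i^M|^2+|Y_{t_i}-Y_i^M|^2\big]+h\sum_i\mathbb E|Z_{t_i}-Z_i^M|^2\le C(1+|x_0|^2)\Big(h^{\min\{2\beta,\,1+\alpha\}}+\frac{C^M}{M!}\Big).
$$

The left side is the error measured in the experiments of [15]. For $\beta=1$ the order exceeds $1/2$ for every $\alpha>0$, and it equals one when $\alpha=1$. For small $h$, the total error bound of [15] is a special case (Remark 2). Theorem 3.4 and Corollary 3.10 give classes of equations for which neither the horizon nor the strength of the coupling is restricted.

For forward SDEs with bounded Hölder drift and additive noise, every order below $(1+\alpha)/2$ was obtained in [6], and a matching lower bound was proved in [12]. Unbounded Hölder drifts are treated in [22]. In (1.1), the drift also contains the gradient of the unknown field, and the scheme only approximates that gradient.

Our proof adapts several known ideas.

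- Freezing an unbounded drift along its flow is standard in Schauder theory; see [17].
- Evaluating the exact field along the discrete forward process follows [11, 20].
- Lemma 3.2 is a version, for Euler chains, of an estimate of Davie [8]. Its proof by time reversal follows the idea of Shaposhnikov [23].
- The reduction of the forward error to a quadrature error by Zvonkin's method [27] follows [7, 21].
- Square-root factorial rates are known for the Picard iteration of BSDEs [16].

Section 2 describes the scheme, and Section 3 contains the convergence analysis. Section 4 shows by examples that the order in $h$ is optimal, and Section 5 concludes. Two PDE results are proved in the appendix.

## 2 The Markovian iteration with Hölder coefficients

Let $h=T/N$, $t_i=ih$, $\sigma_i=\sigma(t_i)$, $a_i=a(t_i)$, $\Delta W_i=W_{t_{i+1}}-W_{t_i}$ and $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{t_i}]$. Start from $u_i^0=0$ and $v_i^0=0$ for $i<N$. For $m\ge1$, the scheme of [15] is

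$$
\begin{aligned}
B_i^m(x)&=b\big(t_i,x,u_i^{m-1}(x),v_i^{m-1}(x)\big),\\
X_{i+1}^m&=X_i^m+hB_i^m(X_i^m)+\sigma_i\Delta W_i,\qquad X_0^m=x_0,\\
Z_i^m&=h^{-1}\mathbb E_i[Y_{i+1}^m\Delta W_i^\top]=v_i^m(X_i^m),\\
Y_i^m&=\mathbb E_i[Y_{i+1}^m]+hf(t_i,X_i^m,Y_i^m,Z_i^m)=u_i^m(X_i^m),\qquad Y_N^m=g(X_N^m).
\end{aligned}\tag{2.1}
$$

The fields $u_i^m,v_i^m$ are defined at every $x$ by restarting from $(t_i,x)$. Let $\mathcal G_i\phi(x)=\mathbb E\,\phi(x+\sigma_i\Delta W_i)$. By Gaussian integration by parts, as in [15], the fields solve the following recursion with $D=B^m$:

$$
\begin{gathered}
u_N=g,\qquad \bar u_i=\mathcal G_iu_{i+1},\qquad v_i(x)=\nabla\bar u_i(x+hD_i(x))\,\sigma_i,\\
u_i(x)=\bar u_i(x+hD_i(x))+hf_i(x),\qquad f_i(x)=f(t_i,x,u_i(x),v_i(x)).
\end{gathered}\tag{2.2}
$$

We call (2.2) the *backward pass with drift $D$*.

With Hölder coefficients, $u_i$ and $v_i$ need not be Lipschitz, so the invariant Lipschitz class of [15] is unavailable. We differentiate only the smoothed fields $\bar u_i$. All other functions are measured by quantities that require no continuity. With $\langle x\rangle=1+|x|$, set

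$$
\|\phi\|_*=\sup_x\frac{|\phi(x)|}{\langle x\rangle},\qquad
[\phi]=\sup_{x,x'}\frac{|\phi(x)-\phi(x')|}{\langle x-x'\rangle},\qquad
\|\phi\|_\dagger=|\phi(0)|+[\phi].
$$

Note that $\|\phi\|_*\le\|\phi\|_\dagger\le3\|\phi\|_\infty$. Matrices carry the Frobenius norm, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb P)$.

## 3 Convergence analysis

Section 3.1 states the assumptions and two estimates for Euler chains. Section 3.2 bounds the fields, Section 3.3 treats the iteration error, and Section 3.4 proves the total error bound.

### 3.1 Preliminaries

Fix $\alpha,\beta\in(0,1]$ and $K\ge1$. Put $\omega(r)=r^\alpha+r$ and $\gamma=\min\{\beta,(1+\alpha)/2\}$.

**Assumption 1.** The functions $b,f,\sigma$ are continuous, and the following hold.

1. For $\phi\in\{b,f\}$, we have $|\phi(t,0,0,0)|\le K$ and
$$|\phi(t,x,y,z)-\phi(t,x',y',z')|\le K\big(\omega(|x-x'|)+|y-y'|+|z-z'|\big).$$
2. $K^{-1}I\le a(t)\le KI$.
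3. $g\in C^1$, $|g(0)|\le K$, $|\nabla g|\le K$, and $|\nabla g(x)-\nabla g(x')|\le K|x-x'|^\alpha$.

We always take $hK\le1/2$. The implicit equation in (2.2) is then uniquely solvable, and all fields have at most linear growth.

**Assumption 2.** There are $\Lambda,h_1>0$ such that $\|B_i^m\|_\dagger\le\Lambda$ for all $h\le h_1$, $m\ge1$ and $i<N$.

Constants denoted by $C_0$ depend only on $K$, the dimensions and an upper bound for $T$. Constants $C$ and the step-size threshold $h_0$ may also depend on $\alpha,\beta,\Lambda,h_1$. None depends on $h$, the iteration index or $x_0$.

We use two elementary facts. Let $S$ be a centered Gaussian vector with covariance between $K^{-1}tI$ and $KtI$, where $0<t\le T$. Let $\phi$ be measurable with polynomial growth. Differentiating the density gives, for $k=1,2$ and any constant $c$,

$$
|\nabla_y^k\,\mathbb E\,\phi(y+S)|\le C_0\,t^{-k/2}\|\phi(y+S)-c\|_2. \tag{3.1}
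$$

In particular, if $|\phi(y+\zeta)-\phi(y)|\le A(|\zeta|^\nu+|\zeta|)$ for all $\zeta$, with $\nu\in[0,1]$, the left side is at most $C_0At^{(\nu-k)/2}$.

Next, for a sequence $c=(c_i)$ and $\lambda>0$, put $|c|_\lambda=\max_ie^{-\lambda(T-t_i)}|c_i|$. Since $\int_0^\infty s^{-1/2}e^{-\lambda s}ds\le2\lambda^{-1/2}$,

$$
|c_i'|\le h\sum_{j>i}\frac{|c_j|}{\sqrt{t_j-t_i}}\ \text{ for all }i\quad\Longrightarrow\quad|c'|_\lambda\le2\lambda^{-1/2}|c|_\lambda. \tag{3.2}
$$

**Lemma 3.1 (Smoothing along an Euler path).** Let Assumption 1 hold, let $l\le N$, and let $D_j$ be measurable with $\|D_j\|_\dagger\le\Lambda$. Let $w_j,r_j$ be measurable functions of linear growth such that

$$
w_j(x)=\bar w_j(x+hD_j(x))+hr_j(x),\qquad\bar w_j=\mathcal G_jw_{j+1},\qquad j<l. \tag{3.3}
$$

Then, for $i<l$ and with sums over $i<j<l$,

$$
\|\nabla\bar w_i\|_\infty\le\|\nabla\mathcal G_i\cdots\mathcal G_{l-1}w_l\|_\infty+C_0h\sum_j\frac{[r_j]+\Lambda\|\nabla\bar w_j\|_\infty}{\sqrt{t_j-t_i}}, \tag{3.4}
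$$

$$
|\bar w_i(0)|\le C_0e^{\Lambda T}\Big(\|w_l\|_*+h\sum_j\big(\|r_j\|_*+\Lambda\|\nabla\bar w_j\|_\infty\big)\Big). \tag{3.5}
$$

If $w_l=0$, then also

$$
\|\bar w_i\|_*+\|\nabla\bar w_i\|_*\le Ch\sum_j\frac{\|r_j\|_*+\|\nabla\bar w_j\|_*}{\sqrt{t_j-t_i}}. \tag{3.6}
$$

*Proof.* Fix $i$ and $x$. Define $\theta_{i+1}=x$ and $\theta_{j+1}=\theta_j+hD_j(\theta_j)$, so that $\langle\theta_j\rangle\le e^{\Lambda T}\langle x\rangle$. Put $S_j=\sum_{k=i}^{j-1}\sigma_k\Delta W_k$ and

$$
\varrho_j(z)=h^{-1}\big(\bar w_j(z+hD_j(z))-\bar w_j(z+hD_j(\theta_j))\big).
$$

Then $w_j(z)=\bar w_j(z+hD_j(\theta_j))+h(r_j+\varrho_j)(z)$. Iterating this identity gives, for every $y$,

$$
\bar w_i(x+y)=\mathbb E\,w_l(\theta_l+y+S_l)+h\sum_j\mathbb E\,(r_j+\varrho_j)(\theta_j+y+S_j). \tag{3.7}
$$

By the mean value theorem, $|\varrho_j(\theta_j+S_j)|\le\Lambda\langle S_j\rangle\sup|\nabla\bar w_j|$. The supremum is over a segment on which $\langle\cdot\rangle\le C\langle x\rangle\langle S_j\rangle$.

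Differentiate (3.7) at $y=0$ and use (3.1) with $c=r_j(\theta_j)$ to obtain (3.4). Taking $x=y=0$ gives (3.5). For (3.6), evaluate (3.7) and its gradient at $y=0$, and use (3.1) with $c=0$ together with

$$
|(r_j+\varrho_j)(\theta_j+S_j)|\le C\langle x\rangle\langle S_j\rangle^2\big(\|r_j\|_*+\|\nabla\bar w_j\|_*\big).\qquad\square
$$

The next lemma provides the cancellation behind the higher order. The trivial bound for the sum below is of order $h^{-1/2}$.

**Lemma 3.2 (Sums of divergences).** Let Assumption 1 hold. Let $X_0=x_0$ and $X_{i+1}=X_i+hD_i(X_i)+\sigma_i\Delta W_i$, with $D_i$ measurable and $[D_i]\le\Lambda$. Let $\Xi_i$ be $C^1$ vector fields with $\|\Xi_i\|_\infty+\sqrt h\,\|\nabla\Xi_i\|_\infty\le1$. Then

$$
\Big\|h\sum_{i<k}\operatorname{div}\Xi_i(X_i)\Big\|_2\le C,\qquad k\le N.
$$

*Proof.* The term $i=0$ is $O(\sqrt h)$. For $i\ge1$ put $\zeta_i=a_{i-1}^{-1}\sigma_{i-1}\Delta W_{i-1}$. By Gaussian integration by parts, the variables $h\operatorname{div}\Xi_i(X_i)-\Xi_i(X_i)\cdot\zeta_i$ are martingale differences. Their second moments are at most $Ch$. It therefore suffices to bound $\sum_{1\le i<k}\Xi_i(X_i)\cdot\zeta_i$.

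Let $\theta_0=x_0$ and $\theta_{i+1}=\theta_i+hD_i(\theta_i)$. Set $V_i=X_i-\theta_i$ and $c_i=D_i(X_i)-D_i(\theta_i)$. Then $V_{i+1}=V_i+hc_i+\sigma_i\Delta W_i$ with $|c_i|\le\Lambda\langle V_i\rangle$. Gronwall's inequality gives $\|V_i\|_2\le C\sqrt{t_i}$. Define

$$
\Sigma_i=h\sum_{j<i}a_j,\qquad\eta_i=a_{i-1}^{-1}(V_i-V_{i-1})-h\Sigma_i^{-1}V_i.
$$

The difference $\zeta_i-\eta_i=h\Sigma_i^{-1}V_i-ha_{i-1}^{-1}c_{i-1}$ has $L^2$ norm at most $Cht_i^{-1/2}$, and these norms have a bounded sum. It remains to bound

$$
J=\sum_{1\le i<k}\Xi_i(\theta_i+V_i)\cdot\eta_i,
$$

which is a function of $V=(V_1,\dots,V_N)$.

Let $\mu$ be the law of $V$, and let $\mu_0$ be the law of the Gaussian walk $(\sum_{j<i}\sigma_j\Delta W_j)_i$. Under $\mu_0$, the vector $\eta_i$ is centered Gaussian, and

$$
\operatorname{Cov}(\eta_i,V_j)=hI-hI=0\quad(j\ge i),\qquad\operatorname{Cov}(\eta_i)=ha_{i-1}^{-1}-h^2\Sigma_i^{-1}\le KhI.
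$$

So $\eta_i$ is independent of $(V_j)_{j\ge i}$. These variables determine $\Xi_i(\theta_i+V_i)$ and all later terms of $J$. Conditioning on them successively for $i=1,2,\dots$ gives $\int e^{\lambda J}d\mu_0\le e^{KT\lambda^2/2}$ for all real $\lambda$. Averaging over $\lambda\sim\mathcal N(0,1/(2KT))$ yields $\int e^{J^2/(4KT)}d\mu_0\le\sqrt2$.

The chain rule for relative entropy gives $\operatorname{Ent}(\mu|\mu_0)=\frac h2\sum_i\mathbb E[c_i\cdot a_i^{-1}c_i]\le C$. Apply the entropy inequality

$$
\int\phi\,d\mu\le\operatorname{Ent}(\mu|\mu_0)+\log\int e^\phi\,d\mu_0 \tag{3.8}
$$

to $\phi=J^2/(4KT)$. This gives $\mathbb EJ^2\le C$. $\square$

### 3.2 Gradient and linear growth bounds

**Proposition 3.3 (One backward pass).** Let Assumption 1 hold, let $D_i$ be measurable with $\|D_i\|_\dagger\le\Lambda$, and let $h(1+\Lambda)^2\le1$. The backward pass with drift $D$ satisfies

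$$
\|\nabla\bar u_i\|_\infty+\sqrt h\,\|\nabla^2\bar u_i\|_\infty+\|u_i\|_\dagger+\|v_i\|_\infty\le L,\qquad i<N, \tag{3.9}
$$

where $L$ depends only on $K$, $\Lambda$, the dimensions and an upper bound for $T$. If $(1+\Lambda)^2T\le1$, one can take $L=L_*$, a constant depending only on $K$ and the dimensions.

*Proof.* Let $L_j=\|\nabla\bar u_j\|_\infty$, so that $\|v_j\|_\infty\le\sqrt KL_j$. With $r=|x-x'|$, (2.2) gives

$$
\begin{aligned}
|f_j(x)-f_j(x')|&\le K\big(2(1+r)+|u_j(x)-u_j(x')|+2\sqrt KL_j\big),\\
|u_j(x)-u_j(x')|&\le L_j\big(r+h\Lambda(1+r)\big)+h|f_j(x)-f_j(x')|.
\end{aligned}
$$

Since $hK\le1/2$, it follows that

$$
|u_j(x)-u_j(x')|\le C_0(1+L_j)(r+\sqrt h),\qquad[u_j]+[f_j]\le C_0(1+L_j). \tag{3.10}
$$

By (3.4), there is a constant $C_1$ of type $C_0$ such that, for $i<l\le N$,

$$
L_i\le\|\nabla\mathcal G_i\cdots\mathcal G_{l-1}u_l\|_\infty+C_1(1+\Lambda)\,h\sum_{i<j<l}\frac{1+L_j}{\sqrt{t_j-t_i}}. \tag{3.11}
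$$

For $l=N$ the first term is at most $K$, so every $L_i$ is finite by backward induction. Applying (3.2) with $\lambda=16C_1^2(1+\Lambda)^2$ gives $1+L_i\le L':=2(1+K)e^{\lambda T}$. Now (3.1) and (3.10), or the Lipschitz bound on $g$ when $i=N-1$, give $\sqrt h\,\|\nabla^2\bar u_i\|_\infty\le C_0L'$.

At the origin, (2.2) and (3.10) yield $|u_j(0)|+\|f_j\|_*\le C_0(|\bar u_j(0)|+L')$. Hence, by (3.5),

$$
|\bar u_i(0)|\le C_0e^{\Lambda T}\Big(1+(1+\Lambda)TL'+h\sum_{j>i}|\bar u_j(0)|\Big).
$$

Gronwall's inequality completes the proof of (3.9). If $(1+\Lambda)^2T\le1$, all these bounds are uniform in $\Lambda$ and $T$. $\square$

Let $\kappa\le K$ be the Lipschitz constant of $b$ in $(y,z)$.

**Theorem 3.4 (Stability of the iterated drifts).** Under Assumption 1, each of the following conditions implies Assumption 2.

1. The function $b(t,x,y,z)-b(t,x,0,0)$ is bounded.
2. The functions $g$ and $f(\cdot,\cdot,0,0)$ are bounded, and for every $U>0$,
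$$\sup_{t,\,x,\,|y|\le U}|b(t,x,y,z)-b(t,x,y,0)|=o(|z|)\quad\text{as }|z|\to\infty.$$
3. $T\le T_0$, where $T_0>0$ depends only on $K$ and the dimensions.
4. $\kappa\le\kappa_0$, where $\kappa_0>0$ depends only on $K$, $T$ and the dimensions.

In cases 1 and 2, $T$ and $\kappa$ are arbitrary.

*Proof.* We have $\|b(t,\cdot,0,0)\|_\dagger\le3K$. This settles case 1 and shows that $\|B_i^1\|_\dagger\le3K$. In the other cases we find $\Lambda\ge3K$ such that, for small $h$, the bound $\max_i\|B_i^m\|_\dagger\le\Lambda$ passes from $m$ to $m+1$.

*Cases 3 and 4.* Proposition 3.3 gives $\|B_i^{m+1}\|_\dagger\le3K+3\kappa L$. In case 3, take $\Lambda=3K(1+L_*)$ and $T_0=(1+\Lambda)^{-2}$. In case 4, take $\Lambda=4K$ and $\kappa_0=K/(3L)$.

*Case 2.* Consider the pass with drift $B^m$. Bessel's inequality gives $|u_i-hf_i|^2+h|v_i|^2\le\|u_{i+1}\|_\infty^2$ pointwise. Also $2|u_i||f_i|\le|v_i|^2+C'(1+|u_i|^2)$, where $C'$ denotes constants independent of the drift. Therefore

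$$
(1-C'h)\|u_i\|_\infty^2\le\|u_{i+1}\|_\infty^2+C'h.
$$

For small $h$ this gives $\|u_i\|_\infty\le U$, with $U$ independent of $\Lambda$.

Put $\delta=(4C_1(1+\Lambda))^{-2}$. For $h\le\delta$, choose an integer $n$ with $\delta/2\le nh\le\delta$, and use (3.11) with $l=\min\{i+n,N\}$. Its first term is at most $K+C_0U\delta^{-1/2}$ by (3.1). Its second term is at most $\frac12(1+\max_jL_j)$. Consequently $\|v_i\|_\infty\le C'(1+\Lambda)$.

Let $\varpi(r)$ be the supremum of $|b(t,x,y,z)-b(t,x,y,0)|$ over all $t,x$, $|y|\le U$ and $|z|\le r$. Then

$$
\|B_i^{m+1}\|_\dagger\le3K+3KU+3\varpi\big(C'(1+\Lambda)\big).
$$

Since $\varpi(r)=o(r)$, the right side is at most $\Lambda$ when $\Lambda$ is large. $\square$

*Remark 1.* Some condition beyond Assumption 1 is necessary. Take $b=y$, $f=0$, $g(x)=x$, $\sigma=1$ and $T=1$. A square-integrable solution would satisfy $Y_0=\mathbb EX_1=x_0+Y_0$, so none exists when $x_0\ne0$.

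### 3.3 Convergence of the Markovian iteration

For $m\ge1$ and $i<N$, define

$$
\epsilon_i^m=\|u_i^m-u_i^{m-1}\|_*+\|v_i^m-v_i^{m-1}\|_*,\qquad\varepsilon_m=\max_i\epsilon_i^m.
$$

By the *discrete FBSDE* we mean (2.1) without iteration indices, with forward drift $b(t_i,X_i,Y_i,Z_i)$.

**Theorem 3.5 (Iteration error).** Let Assumptions 1 and 2 hold, and let $h\le h_0$. For all $m\ge1$,

$$
\varepsilon_m^2\le\big(C(m^{-1}+h)\big)^m\qquad\text{and}\qquad\varepsilon_m^2\le\frac{C^m}{m!}+Ch^2. \tag{3.12}
$$

The fields converge in $\|\cdot\|_*$ to a fixed point $(u^\infty,v^\infty)$ of the iteration, which satisfies (3.9). The processes $(X^\infty,Y^\infty,Z^\infty)$ generated by this fixed point are the only adapted square-integrable solution of the discrete FBSDE.

*Proof.* By (3.9), $\varepsilon_1\le C$. Fix $m\ge1$ and let $w_j=u_j^{m+1}-u_j^m$. Then $w_N=0$, and (3.3) holds with $D=B^{m+1}$ and

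$$
r_j=\frac{\bar u_j^m(\cdot+hB_j^{m+1})-\bar u_j^m(\cdot+hB_j^m)}{h}+f(t_j,\cdot,u_j^{m+1},v_j^{m+1})-f(t_j,\cdot,u_j^m,v_j^m).
$$

Since $\|B_j^{m+1}-B_j^m\|_*\le K\epsilon_j^m$, we have $\|r_j\|_*\le C(\epsilon_j^m+\epsilon_j^{m+1})$. Moreover,

$$
v_j^{m+1}-v_j^m=\nabla\bar w_j(\cdot+hB_j^{m+1})\sigma_j+\big(\nabla\bar u_j^m(\cdot+hB_j^{m+1})-\nabla\bar u_j^m(\cdot+hB_j^m)\big)\sigma_j.
$$

By (3.9), the last term has $\|\cdot\|_*$ norm at most $C\sqrt h\,\epsilon_j^m$. Put $p_j=\|\bar w_j\|_*+\|\nabla\bar w_j\|_*$. For small $h$, these estimates and (3.6) give

$$
\epsilon_j^{m+1}\le Cp_j+C\sqrt h\,\epsilon_j^m,\qquad p_i\le Ch\sum_{j>i}\frac{p_j+\epsilon_j^m}{\sqrt{t_j-t_i}}.
$$

By (3.2), there is $\lambda_0\ge1$ such that $|p|_\lambda\le C\lambda^{-1/2}|\epsilon^m|_\lambda$ for every $\lambda\ge\lambda_0$. Thus

$$
|\epsilon^{m+1}|_\lambda\le C(\lambda^{-1/2}+\sqrt h)\,|\epsilon^m|_\lambda.
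$$

Iterating this bound and then choosing $\lambda=\lambda_0m$ yields

$$
\varepsilon_m\le Ce^{\lambda_0mT}\big(C(m^{-1/2}+\sqrt h)\big)^{m-1}.
$$

Since $(m^{-1}+h)^{-1}\le2^m$, the first bound in (3.12) follows. It implies $\varepsilon_m^2\le(2C/m)^m+(2Ch)^m$. This gives the second bound when $m\ge2$ and $2Ch\le1$, and the case $m=1$ is clear.

For $2Ch\le1$ the series $\sum\varepsilon_m$ converges, so the fields converge in $\|\cdot\|_*$. Dominated convergence in (2.2) shows that the limit is a fixed point. Its drift satisfies $\|B_i^\infty\|_\dagger\le\Lambda$, so (3.9) holds.

For uniqueness, let $(X,Y,Z)$ solve the discrete FBSDE, and suppose that $Y_{i+1}=u_{i+1}^\infty(X_{i+1})$. Then $(Y_i,Z_i)$ is a fixed point, with $x=X_i$, of

$$
(y,z)\mapsto\Big(\bar u_i^\infty\big(x+hb(t_i,x,y,z)\big)+hf(t_i,x,y,z),\ \nabla\bar u_i^\infty\big(x+hb(t_i,x,y,z)\big)\sigma_i\Big).
$$

By (3.9), this map has Lipschitz constant at most $C\sqrt h<1$. Hence $(Y_i,Z_i)=(u_i^\infty,v_i^\infty)(X_i)$. Backward induction gives this identity for every $i$, and the forward recursion then determines $X$. $\square$

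### 3.4 Convergence of the time discretization

**Assumption 3.** We have $|\sigma(t)-\sigma(s)|\le K|t-s|^\beta$, and for $\phi\in\{b,f\}$,

$$
|\phi(t,x,y,z)-\phi(s,x,y,z)|\le K|t-s|^\beta(1+|x|+|y|+|z|).
$$

Given a solution $u$ of (1.2), write $B(t,x)=b(t,x,u(t,x),v(t,x))$ and $F(t,x)=f(t,x,u(t,x),v(t,x))$. A *classical solution on $[0,\tau]$* is of class $C^{1,2}$ for $t<\tau$ and is continuous, with its gradient, up to $t=\tau$. The following result is proved in Appendix A.1.

**Proposition 3.6 (The continuous solution).** Let Assumptions 1–3 hold.

1. System (1.2) has a classical solution with $|u(t,0)|+|\nabla u(t,x)|\le C$ and $|\nabla^2u(t,x)|\le C(T-t)^{(\alpha-1)/2}$. The functions $\nabla u,B,F$ have spatial modulus of continuity $C\omega$.
2. For $\phi\in\{v,B,F\}$ and $t\le s<T$,
$$|\phi(t,x)-\phi(s,x)|\le C\langle x\rangle\big((s-t)^\beta+(s-t)^{(1+\alpha)/2}(T-s)^{-1/2}\big).$$
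3. For each $\tau\in(0,T]$, the equation $\partial_t\psi+\mathcal L_t\psi+\nabla\psi\,B=0$, $\psi(\tau,x)=x$, has a classical solution $\psi^\tau$. It satisfies $|\nabla\psi^\tau|+|\nabla^2\psi^\tau|\le C$, uniformly in $\tau$.
4. The FBSDE (1.1) has a unique square-integrable solution, and $Y_t=u(t,X_t)$, $Z_t=v(t,X_t)$.

We always use this continuous version of $Z$. Fix $M\in\{1,2,\dots\}\cup\{\infty\}$. For $s\in[t_i,t_{i+1}]$, define

$$
\xi_s=X_i^M+(s-t_i)B_i^M(X_i^M)+\sigma_i(W_s-W_{t_i}),\qquad\delta_i=B_i^M(X_i^M)-B(t_i,X_i^M).
$$

Linear growth of the drifts gives $\|\langle X_i^M\rangle\|_2+\|\sup_t\langle X_t\rangle\|_2\le C\langle x_0\rangle$.

**Lemma 3.7 (Consistency).** Let Assumptions 1–3 hold, and let $h\le h_0$. Let $(w,\Phi,l)$ be either $(u,F,N)$ or $(\psi^{t_l},0,l)$ with $1\le l\le N$. For $i<l$, put $A_i=h^{-1}\int_{t_i}^{t_{i+1}}\nabla w(s,\xi_s)\,ds$ and define $Q_i$ by

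$$
w(t_{i+1},X_{i+1}^M)-w(t_i,X_i^M)=\int_{t_i}^{t_{i+1}}\nabla w(s,\xi_s)\sigma_i\,dW_s-h\Phi(t_i,X_i^M)+hA_i\delta_i+Q_i. \tag{3.13}
$$

Then

$$
\max_{k\le l}\Big\|\sum_{i<k}Q_i\Big\|_2\le C\langle x_0\rangle h^\gamma. \tag{3.14}
$$

For $w=u$, we also have

$$
\big|\mathbb E_i[A_i]\sigma_i-v(t_i,X_i^M)\big|\le C\langle X_i^M\rangle h^\gamma. \tag{3.15}
$$

*Proof.* Let $\tau=t_l$, and write $x=X_i^M$ on the $i$-th interval. In both cases $|\nabla w|\le C$ and $|\nabla^2w(s,\cdot)|\le C(\tau-s)^{-1/2}$. Itô's formula and the equation for $w$ give $Q_i=\int_{t_i}^{t_{i+1}}(q_s^1+q_s^2+q_s^3)\,ds$, where

$$
\begin{aligned}
q_s^1&=\tfrac12(a_i-a(s)):\nabla^2w(s,\xi_s)+\nabla w(s,\xi_s)\big(B(t_i,x)-B(s,x)\big)+\Phi(t_i,x)-\Phi(s,x),\\
q_s^2&=\big(\nabla w(s,\xi_s)-\nabla w(s,x)\big)\big(B(s,x)-B(s,\xi_s)\big),\\
q_s^3&=\nabla w(s,x)\big(B(s,x)-B(s,\xi_s)\big)+\Phi(s,x)-\Phi(s,\xi_s).
\end{aligned}
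$$

*Part 1: The terms $q^1$ and $q^2$.* Assumption 3 and Proposition 3.6(2) give $|q_s^1|\le C\langle x\rangle h^\gamma(\tau-s)^{-1/2}$. With $r=|\xi_s-x|$, we have $|q_s^2|\le C(\tau-s)^{-1/2}\min\{1,r\}\,\omega(r)$, and

$$
\min\{1,r\}\,\omega(r)\le2\min\{r,r^{1+\alpha}\}\le C\big(h\langle x\rangle+|W_s-W_{t_i}|^{1+\alpha}\big).
$$

Thus $\int_0^\tau(\|q_s^1\|_2+\|q_s^2\|_2)\,ds\le C\langle x_0\rangle h^\gamma$.

*Part 2: The term $q^3$.* Each component of $\int_{t_i}^{t_{i+1}}q_s^3\,ds$ is a finite sum of terms

$$
I_i=\int_{t_i}^{t_{i+1}}\chi_s(x)\big(\phi_s(\xi_s)-\phi_s(x)\big)\,ds.
$$

Here $\chi_s,\phi_s$ are deterministic scalar functions, $|\chi_s|\le C$, $|\nabla\chi_s|\le C(\tau-s)^{-1/2}$, and $\phi_s$ has modulus $C\omega$.

The conditional variance of $\phi_s(\xi_s)$ given $\mathcal F_{t_i}$ is at most $Ch^\alpha$. By orthogonality of martingale differences,

$$
\Big\|\sum_{i<k}(I_i-\mathbb E_iI_i)\Big\|_2^2\le CNh^{2+\alpha}\le Ch^{1+\alpha}.
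$$

Let $P_r\phi(y)=\mathbb E\,\phi(y+\sigma_iW_r)$. By (3.1), $\|\nabla^nP_r\phi_s\|_\infty\le Cr^{(\alpha-n)/2}$ for $n=1,2$. With $r=s-t_i$, it follows that

$$
\mathbb E_i\phi_s(\xi_s)=P_r\phi_s\big(x+rB_i^M(x)\big)=P_r\phi_s(x)+O\big(\langle x\rangle h^{(1+\alpha)/2}\big).
$$

The heat equation gives

$$
P_r\phi_s-\phi_s=\operatorname{div}\Psi_s,\qquad\Psi_s=\frac12\int_0^ra_i\nabla P_{r'}\phi_s\,dr',
$$

with $|\Psi_s|\le Ch^{(1+\alpha)/2}$ and $|\nabla\Psi_s|\le Ch^{\alpha/2}$. Put $\Xi_i=h^{-1}\int_{t_i}^{t_{i+1}}\chi_s\Psi_s\,ds$. The identity $\chi\operatorname{div}\Psi=\operatorname{div}(\chi\Psi)-\nabla\chi\cdot\Psi$ yields

$$
\big|\mathbb E_iI_i-h\operatorname{div}\Xi_i(x)\big|\le C\langle x\rangle h^{(1+\alpha)/2}\int_{t_i}^{t_{i+1}}(\tau-s)^{-1/2}\,ds.
$$

The sum of these errors has $L^2$ norm at most $C\langle x_0\rangle h^{(1+\alpha)/2}$. Each of the last integrals is at most $2\sqrt h$, so

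$$
\|\Xi_i\|_\infty+\sqrt h\,\|\nabla\Xi_i\|_\infty\le Ch^{(1+\alpha)/2}.
$$

Lemma 3.2 now bounds $\|h\sum_{i<k}\operatorname{div}\Xi_i(X_i^M)\|_2$ by $Ch^{(1+\alpha)/2}$. This proves (3.14).

*Part 3: The $Z$-field.* Condition on $\mathcal F_{t_i}$ and put $c=B_i^M(x)$. For $s\in[t_i,t_{i+1})$ and $|y|\le1$, Itô's formula gives

$$
u(t_i,x+y)=\mathbb E_iu(s,\xi_s+y)+\int_{t_i}^s\mathbb E_i(\Gamma_1+\Gamma_2)(r,\xi_r+y)\,dr,
$$

where $\Gamma_1=F+\nabla u\,(B-c)$ and $\Gamma_2=\frac12(a-a_i):\nabla^2u$. At $z=\mathbb E_i\xi_r+y$, we have $|\Gamma_1(r,z+\zeta)-\Gamma_1(r,z)|\le C\langle x\rangle\omega(|\zeta|)$. Also $|\Gamma_2(r,\cdot)|\le Ch^\beta(T-r)^{-1/2}$. Differentiating at $y=0$ and using (3.1), we obtain

$$
|\nabla u(t_i,x)-\mathbb E_i\nabla u(s,\xi_s)|\le C\int_{t_i}^s\Big(\langle x\rangle(r-t_i)^{\frac{\alpha-1}2}+\frac{h^\beta}{\sqrt{(r-t_i)(T-r)}}\Big)dr\le C\langle x\rangle h^\gamma.
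$$

Averaging over $s$ proves (3.15). $\square$

**Theorem 3.8 (Total error at the grid points).** Let Assumptions 1–3 hold, and let $\gamma=\min\{\beta,(1+\alpha)/2\}$. There are $C,h_0>0$ such that, for all $h\le h_0$, $M\ge1$ and $x_0$,

$$
\max_{i\le N}\mathbb E\big[|X_{t_i}-X_i^M|^2+|Y_{t_i}-Y_i^M|^2\big]+h\sum_{i<N}\mathbb E|Z_{t_i}-Z_i^M|^2\le C(1+|x_0|^2)\Big(h^{2\gamma}+\frac{C^M}{M!}\Big). \tag{3.16}
$$

For the solution of the discrete FBSDE, the same bound holds without the term $C^M/M!$.

*Proof.* Put $\mathcal E=\langle x_0\rangle^2(h^{2\gamma}+\varepsilon_M^2)$, with $\varepsilon_\infty=0$. By (3.12), it suffices to bound the left side by $C\mathcal E$.

*Part 1: The backward components.* Define

$$
e_i=Y_i^M-u(t_i,X_i^M),\qquad e_i'=Z_i^M-v(t_i,X_i^M).
$$

The definitions of $B^M$ and $\varepsilon_M$ give

$$
|\delta_i|\le K\big(|e_i|+|e_i'|+\varepsilon_M\langle X_i^M\rangle\big). \tag{3.17}
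$$

Use Lemma 3.7 with $w=u$, and set

$$
\begin{gathered}
\tilde e_i=e_i+\sum_{j<i}Q_j,\qquad\Theta_i=f(t_i,X_i^M,Y_i^M,Z_i^M)-F(t_i,X_i^M)+A_i\delta_i,\\
n_i=Y_{i+1}^M-\mathbb E_iY_{i+1}^M-\int_{t_i}^{t_{i+1}}\nabla u(s,\xi_s)\sigma_i\,dW_s.
\end{gathered}
$$

Then $\tilde e_i$ is $\mathcal F_{t_i}$-measurable and $\mathbb E_in_i=0$. Subtracting (3.13) from the backward equation in (2.1) gives

$$
\tilde e_i+n_i=\tilde e_{i+1}+h\Theta_i. \tag{3.18}
$$

By the Itô isometry, $h^{-1}\mathbb E_i[n_i\Delta W_i^\top]=Z_i^M-\mathbb E_i[A_i]\sigma_i$. Bessel's inequality and (3.15) therefore give $\mathbb E|e_i'|^2\le2h^{-1}\mathbb E|n_i|^2+C\mathcal E$. By (3.14), $\mathbb E|e_i|^2\le2\mathbb E|\tilde e_i|^2+C\mathcal E$. With (3.17), we obtain a constant $C_2$ such that

$$
\mathbb E|\Theta_i|^2\le C_2\big(\mathbb E|\tilde e_i|^2+h^{-1}\mathbb E|n_i|^2+\mathcal E\big).
$$

Square (3.18) and apply Young's inequality:

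$$
\mathbb E|\tilde e_i|^2+\mathbb E|n_i|^2\le(1+\lambda h)\mathbb E|\tilde e_{i+1}|^2+h(h+\lambda^{-1})\mathbb E|\Theta_i|^2.
$$

For $\lambda=4C_2$ and $h\le1/\lambda$, this becomes

$$
(1-h/2)\,\mathbb E|\tilde e_i|^2+\tfrac12\mathbb E|n_i|^2\le(1+\lambda h)\,\mathbb E|\tilde e_{i+1}|^2+\tfrac h2\mathcal E.
$$

Since $e_N=0$, we have $\mathbb E|\tilde e_N|^2\le C\mathcal E$. Gronwall's inequality and then summation over $i$ give $\max_i\mathbb E|\tilde e_i|^2+\sum_i\mathbb E|n_i|^2\le C\mathcal E$. Hence

$$
\max_i\mathbb E|e_i|^2+h\sum_i\mathbb E\big[|e_i'|^2+|\delta_i|^2\big]\le C\mathcal E. \tag{3.19}
$$

*Part 2: The forward component.* Fix $l\ge1$ and let $\psi=\psi^{t_l}$. Itô's formula for $X$, and the sum of (3.13) with $w=\psi$, give

$$
\begin{aligned}
X_{t_l}&=\psi(0,x_0)+\int_0^{t_l}\nabla\psi(s,X_s)\sigma(s)\,dW_s,\\
X_l^M&=\psi(0,x_0)+\sum_{i<l}\Big(\int_{t_i}^{t_{i+1}}\nabla\psi(s,\xi_s)\sigma_i\,dW_s+hA_i\delta_i+Q_i\Big).
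\end{aligned}
$$

The gradient $\nabla\psi$ is bounded and Lipschitz. So the Itô isometry, (3.14) and (3.19) imply

$$
\mathbb E|X_{t_l}-X_l^M|^2\le C\mathcal E+C\int_0^{t_l}\mathbb E|X_s-\xi_s|^2\,ds.
$$

On $[t_i,t_{i+1}]$, linear growth of the drifts and Assumption 3 give

$$
\mathbb E|X_s-\xi_s|^2\le2\mathbb E|X_{t_i}-X_i^M|^2+C\big(\langle x_0\rangle^2h^2+h^{1+2\beta}\big).
$$

Gronwall's inequality yields $\max_l\mathbb E|X_{t_l}-X_l^M|^2\le C\mathcal E$.

*Part 3: Conclusion.* By Proposition 3.6(1),

$$
|Y_{t_i}-Y_i^M|\le C|X_{t_i}-X_i^M|+|e_i|,\qquad|Z_{t_i}-Z_i^M|\le C(T-t_i)^{\frac{\alpha-1}2}|X_{t_i}-X_i^M|+|e_i'|.
$$

Since $h\sum_{i<N}(T-t_i)^{\alpha-1}\le C$, (3.16) follows. $\square$

For piecewise constant interpolation, the Brownian increments alone cause a mean-square error of order $h$. When $\beta\ge1/2$, this order is attained for every $\alpha>0$.

**Corollary 3.9 (Piecewise constant interpolation).** Under Assumptions 1–3, for $h\le h_0$ and $M\ge1$,

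$$
\begin{aligned}
\max_{i<N}\mathbb E\sup_{t\in[t_i,t_{i+1}]}\big(|X_t-X_i^M|^2+|Y_t-Y_i^M|^2\big)&+\sum_{i<N}\mathbb E\int_{t_i}^{t_{i+1}}|Z_t-Z_i^M|^2\,dt\\
&\le C(1+|x_0|^2)\Big(h^{\min\{1,2\beta\}}+\frac{C^M}{M!}\Big).
\end{aligned}
$$

*Proof.* The functions $\sigma,v$ are bounded and $B,F$ have linear growth. Hence the mean-square oscillations of $X$ and $Y$ on one interval are at most $C\langle x_0\rangle^2h$.

For $t\in[t_i,t_{i+1})$, combine Proposition 3.6(1)–(2), the boundedness of $v$, and the inequality $\min\{1,r\}^2\le r^{2/(1+\alpha)}$. This gives

$$
\mathbb E|Z_t-Z_{t_i}|^2\le C\langle x_0\rangle^2\big(h(T-t)^{\alpha-1}+h^{2\beta}+h(T-t)^{-1/(1+\alpha)}\big).
$$

Both singularities are integrable. Now apply (3.16). $\square$

*Remark 2.* The hypotheses of [15, Corollary 3.10] imply Assumptions 1 and 3 with $\alpha=1$ and $\beta=1/2$. They also imply Assumption 2. Indeed, [15, Corollary 3.5, Remark 1 and Theorem 3.7] bound the Lipschitz constants and the growth of $u_i^m,v_i^m$ uniformly in $h,i,m$. For small $h$, Corollary 3.9 therefore contains that result, with $C^M/M!$ in place of $\rho^{M-1}$. If the coefficients are also Lipschitz in time, Theorem 3.8 replaces $h$ by $h^2$ at the grid points.

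Theorem 3.4(2) excludes linear growth of $b$ in $z$. Clipping covers this case. Let $\Pi_R$ be the projection onto the closed ball of radius $R$, and put $b^R(t,x,y,z)=b(t,x,y,\Pi_Rz)$.

**Corollary 3.10 (Bounded data and arbitrary coupling).** Let Assumptions 1 and 3 hold, and let $g$, $b(\cdot,\cdot,0,0)$ and $f(\cdot,\cdot,0,0)$ be bounded. For every $T>0$, (1.1) has a unique square-integrable solution. There is $R_0$ such that, for each $R\ge R_0$, the iteration run with $b^R$ approximates this solution with the bounds of Theorem 3.8 and Corollary 3.9. The constants may depend on $R$ and on the bounds of the data.

*Proof.* The drift $b^R$ satisfies Assumptions 1 and 3 with the same $K$, and Theorem 3.4(2) applies to it. Let $u$ be the corresponding solution from Proposition 3.6. Appendix A.2 shows that $\|v\|_\infty\le R_0$, with $R_0$ independent of $R$. For $R\ge R_0$, the function $u$ therefore solves (1.2) with the original drift $b$. By Step 5 of Appendix A.1, the two FBSDEs have the same unique solution. $\square$

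## 4 Examples and sharpness

The following examples satisfy Assumptions 1–3. In both, all dimensions equal one, $\sigma=1$, $g=0$, $x_0=0$, and the approximation does not depend on $M$. Together they show that $\gamma$ in (3.16) cannot be increased for any $(\alpha,\beta)$.

### 4.1 Example 1: The spatial exponent

Let $b=0$. For $\alpha<1$, take the $\alpha$-Hölder Weierstrass function $f(x)=\sum_{n\ge0}2^{-n\alpha}\cos(2^nx)$. For $\alpha=1$, take $f(x)=\cos x$. We claim that, for some $c>0$ and all small $h$,

$$
h\sum_{i<N}\mathbb E|Z_{t_i}-Z_i^M|^2\ge c\,h^{1+\alpha}. \tag{4.1}
$$

Here $X_i^M=X_{t_i}=W_{t_i}$. With $P$ the heat semigroup and $l=N-i$,

$$
v(t_i,\cdot)=\int_0^{lh}\partial_xP_sf\,ds,\qquad v_i^M=h\sum_{j=1}^{l-1}\partial_xP_{jh}f.
$$

Let $k$ be a frequency of $f$, and put $q=e^{-k^2h/4}$. Jensen's inequality on each time step bounds the coefficient of $\sin(kx)$ in $v_i^M-v(t_i,\cdot)$ from below:

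$$
k^{1-\alpha}\Big(\int_0^{lh}e^{-k^2s/2}ds-h\sum_{j=1}^{l-1}q^{2j}\Big)\ge k^{1-\alpha}h\,(q-q^2+\dots+q^{2l-1})\ge\tfrac12k^{1-\alpha}hq.
$$

For $\alpha<1$ choose $k=2^n$ with $1\le k^2h<4$, and for $\alpha=1$ take $k=1$. The coefficient is then at least $h^{(1+\alpha)/2}/(2e)$. For $t_i\ge T/2$, the density of $W_{t_i}$ is bounded below on $[-\pi,\pi]$. Bessel's inequality and summation over these $i$ give (4.1).

### 4.2 Example 2: The temporal exponent

Let $\beta<1$, $f=0$, and $b(t)=\sum_{n\ge0}2^{-n\beta}\cos(2\pi2^nt/T)$, which is $\beta$-Hölder. For $N=2^j$,

$$
X_N^M-X_T=h\sum_{i<N}b(t_i)-\int_0^Tb(t)\,dt=T\sum_{n\ge j}2^{-n\beta}\ge T^{1-\beta}h^\beta.
$$

## 5 Conclusion

Under Assumptions 1–3, the Markovian iteration has strong order $\min\{\beta,(1+\alpha)/2\}$ at the grid points, up to a factorially small iteration error. The order is optimal and carries no logarithmic loss.

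The analysis assumes exact conditional expectations and a diffusion that depends only on time. We have not determined whether, for bounded data, the unclipped iteration satisfies Assumption 2 on every horizon when the drift grows linearly in $z$.

## Appendix A. Proofs of auxiliary results

Write $S_{t,s}=\int_t^s\sigma(r)\,dW_r$.

### A.1 Proof of Proposition 3.6

Steps 1 and 2 use only Assumptions 1 and 2.

*Step 1: Existence.* Consider the fixed point of Theorem 3.5 with step size $h$, and omit the superscript $\infty$. We have $u_j=\bar u_j+hH_j$, where

$$
H_j(x)=\int_0^1\nabla\bar u_j\big(x+\lambda hB_j(x)\big)B_j(x)\,d\lambda+f_j(x),\qquad\|H_j\|_*\le C.
$$

Consequently,

$$
\bar u_i=\mathcal G_i\cdots\mathcal G_{N-1}g+h\sum_{i<j<N}\mathcal G_i\cdots\mathcal G_{j-1}H_j.
$$

Let $H^h(s,\cdot)=H_j$ on $(t_{j-1},t_j]$ for $1\le j<N$, and let $H^h=0$ on the last interval. Along a sequence $h\to0$, the functions $H^h/\langle x\rangle$ converge weak-$*$ in $L^\infty$ to some $H/\langle x\rangle$. Define

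$$
u(t,x)=\mathbb E\,g(x+S_{t,T})+\int_t^T\mathbb E\,H(s,x+S_{t,s})\,ds. \tag{A.1}
$$

Suppose that $(t_i,x^h)\to(t,x)$ with $t<T$. The sum representing $\bar u_i(x^h)$ is the integral of $H^h$ against a Gaussian kernel. This kernel and its spatial gradient converge to those in (A.1), in $L^1(\langle y\rangle\,dy\,ds)$. Indeed, the covariances converge for each $s>t$, and the spatial integrals have the uniformly integrable bound $C\langle x\rangle(s-t_i)^{-1/2}$. Thus $\bar u_i(x^h)\to u(t,x)$ and $\nabla\bar u_i(x^h)\to\nabla u(t,x)$.

It follows that $|u(t,0)|+|\nabla u|\le C$, that $u_i(x)\to u(t,x)$, and that $v_i(x)\to v(t,x)$. Hence $H^h\to\nabla u\,B+F$ pointwise for $0<s<T$. This identifies $H=\nabla u\,B+F$.

Formula (A.1) and the bound $|H|\le C\langle x\rangle$ show that $u,\nabla u$ are continuous up to $T$. They also show that $\nabla u$ is locally Hölder in $x$, uniformly in $t$. So $H$ is continuous and locally Hölder in $x$, uniformly in $t$. The heat potential of such a source is $C^{1,2}$ and solves the inhomogeneous heat equation [13, Chapter 1]. Therefore $u$ is a classical solution of (1.2).

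*Step 2: Spatial bounds.* Let $w$ be a classical solution on $[0,\tau]$, with bounded gradient, of

$$
\partial_tw+\mathcal L_tw+\nabla w\,B+\Phi=0,\qquad|\Phi(s,z)|\le C\langle z\rangle(\tau-s)^{-1/2}.
$$

Fix $(t,x)$. By Peano's theorem and linear growth, there is a path with $\theta_t=x$, $\dot\theta_s=B(s,\theta_s)$ and $\langle\theta_s\rangle\le C\langle x\rangle$. Itô's formula gives

$$
w(t,x+y)=\mathbb E\,w(\tau,\theta_\tau+y+S_{t,\tau})+\int_t^\tau I_s(y)\,ds, \tag{A.2}
$$

where

$$
I_s(y)=\mathbb E\,\tilde\Phi(s,\theta_s+y+S_{t,s}),\qquad\tilde\Phi(s,z)=\Phi(s,z)+\nabla w(s,z)\big(B(s,z)-B(s,\theta_s)\big).
$$

Take $(w,\Phi,\tau)=(u,F,T)$ and $|y|\le1$. Step 1 gives $[B(s,\cdot)]+[F(s,\cdot)]\le C$, so $|\tilde\Phi(s,z)-F(s,\theta_s)|\le C\langle z-\theta_s\rangle$. By (3.1), $|\nabla^kI_s(y)|\le C(s-t)^{-k/2}$ for $k=1,2$. With $\nu=\alpha/2$, interpolation yields

$$
|\nabla I_s(y)-\nabla I_s(0)|\le C|y|^\nu(s-t)^{-(1+\nu)/2}.
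$$

Thus $\nabla u$ is uniformly $\nu$-Hölder in space, and $B,F$ have modulus $C(r^\nu+r)$.

At $z=\theta_s+y$ we now have $|\tilde\Phi(s,z+\zeta)-\tilde\Phi(s,z)|\le C(|\zeta|^\nu+|\zeta|)$. Hence $|\nabla^2I_s(y)|\le C(s-t)^{\nu/2-1}$, and the integral in (A.2) has a bounded Hessian for $|y|\le1$. The first term of (A.2) has an $\alpha$-Hölder gradient. By (3.1) applied to $\nabla g$, its Hessian is at most $C(T-t)^{(\alpha-1)/2}$. This proves part 1. If $g$ is affine, that Hessian vanishes and $|\nabla^2u|\le C$.

*Step 3: Time regularity.* Let $0<r<T$, $\tau=T-r$ and $w(t,\cdot)=u(t,\cdot)-u(t+r,\cdot)$. Then (A.2) applies with

$$
\Phi(t)=(\mathcal L_t-\mathcal L_{t+r})u(t+r)+\nabla u(t+r)\big(B(t)-B(t+r)\big)+F(t)-F(t+r).
$$

Put $\mathcal U(t)=\|w(t,\cdot)\|_*+\|\nabla w(t,\cdot)\|_*$, a bounded function. Assumption 3 gives

$$
\|\phi(t,\cdot)-\phi(t+r,\cdot)\|_*\le C\big(\mathcal U(t)+r^\beta\big),\qquad\phi\in\{v,B,F\}. \tag{A.3}
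$$

So $\|\Phi(t,\cdot)\|_*\le C(\mathcal U(t)+r^\beta(\tau-t)^{-1/2})$. Formula (A.1) and a first-order expansion of $g$ give $\|w(\tau,\cdot)\|_*\le Cr^{(1+\alpha)/2}$. Evaluating (A.2) and its gradient at $y=0$, we obtain

$$
\mathcal U(t)\le C\Big(\frac{r^{(1+\alpha)/2}}{\sqrt{\tau-t}}+r^\beta+\int_t^\tau\frac{\mathcal U(s)}{\sqrt{s-t}}\,ds\Big).
$$

Substituting this inequality into itself replaces the last integral by $\int_t^\tau\mathcal U(s)\,ds$, with a larger $C$. Gronwall's inequality then gives $\mathcal U(t)\le C(r^{(1+\alpha)/2}(\tau-t)^{-1/2}+r^\beta)$. Together with (A.3), this is part 2.

*Step 4: The functions $\psi^\tau$.* On $[0,\tau]$, consider the drift $B$, the driver $0$ and the terminal function $x\mapsto x$. By Step 2, these data satisfy Assumption 1 with a constant independent of $\tau$. They satisfy Assumption 2 because the drift does not depend on $(y,z)$. Steps 1 and 2, applied to these data, prove part 3.

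*Step 5: The FBSDE.* We use Veretennikov's theorem [24]. An SDE has a pathwise unique strong solution if its drift is bounded and Borel, and its diffusion is bounded, continuous, uniformly nondegenerate and Lipschitz in space. By localization and linear growth, $dX=B(t,X)\,dt+\sigma(t)\,dW$ has a unique strong solution. Itô's formula shows that $(X,u(t,X),v(t,X))$ solves (1.1).

Conversely, take any square-integrable solution, and put $\Delta Y=Y-u(t,X)$ and $\Delta Z=Z-v(t,X)$. By Itô's formula and the boundedness of $\nabla u$, this pair solves a BSDE with terminal value zero and driver bounded by $C(|\Delta Y|+|\Delta Z|)$. The standard $L^2$ estimate gives $\Delta Y=0$ and $\Delta Z=0$. Hence $X$ solves the preceding SDE, which proves uniqueness. $\square$

### A.2 The gradient bound for Corollary 3.10

This is a classical type of estimate for quasilinear parabolic systems. We give a proof in the spirit of Delarue [10]. All constants here are independent of $R$.

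The proof of Theorem 3.4(2) gives $|u|\le U$, and so $|B|+|F|\le C(1+|v|)$. The proof of Theorem 3.4(3), applied to the final part of the grid, gives $|\nabla u(t,\cdot)|\le L_*$ for $t>T-T_0$. We may thus assume $T>T_0$.

*Step 1: An entropy bound.* For $\iota\in\{0,1\}$, let $\xi$ start from $(t,x)$ and solve $d\xi=\iota B(s,\xi)\,ds+\sigma\,dW$. Denote its law by $\mu_\iota$. The drift of $\exp(\lambda|u(s,\xi_s)|^2)$ is

$$
e^{\lambda|u|^2}\big(\lambda|v|^2+2\lambda^2|v^\top u|^2-2\lambda\,u\cdot F-2\lambda(1-\iota)\,u^\top\nabla u\,B\big).
$$

We have $|u^\top\nabla u\,B|\le C|v^\top u|(1+|v|)$. By Young's inequality, the drift is at least $|v|^2-C$ for a fixed large $\lambda$. Hence $\mathbb E\int_t^T|v(s,\xi_s)|^2ds\le C$ for both values of $\iota$.

Girsanov's theorem now gives $\operatorname{Ent}(\mu_0|\mu_1)\le C$. Apply (3.8) to this pair with $\phi=\mathbf 1_A\log(1/\mu_1(A))$. For every event $A$ with $\mu_0(A)>0$, we get

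$$
\mu_1(A)\ge\exp\big(-C/\mu_0(A)\big). \tag{A.4}
$$

*Step 2: A Hölder bound.* Fix $t_*\le T-T_0/2$ and $x_*$, and let $\mathcal C_r=[t_*,t_*+r^2]\times\{|x-x_*|\le r\}$. Let $\ell\ge2$ be a constant chosen below, and let $(\ell r)^2\le T_0/2$. Let $\phi$ be a component of $u$, with maximum $m_+$ and minimum $m_-$ on $\mathcal C_{\ell r}$. Put $t'=t_*+2r^2$. After replacing $\phi$ by $-\phi$ if necessary, the set

$$
E=\{y:\ |y-x_*|\le r,\ \phi(t',y)\le(m_++m_-)/2\}
$$

fills at least half of the ball.

For a starting point $(t,x)\in\mathcal C_r$, let $A$ be the event that the path stays within distance $\ell r$ of $x_*$ up to $t'$ and lies in $E$ at time $t'$. The lower bound on the Gaussian density and Doob's inequality give $\mu_0(A)\ge c>0$ for a fixed large $\ell$. By (A.4), $\mu_1(A)\ge c'>0$.

Stop the process with drift $B$ at time $t'$ or on leaving the larger ball. Step 1 gives $\mathbb E\int_t^{t'}|F(s,\xi_s)|\,ds\le Cr$. By Itô's formula,

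$$
\phi(t,x)\le m_+-\tfrac{c'}2(m_+-m_-)+Cr.
$$

Thus $\operatorname{osc}_{\mathcal C_r}\phi\le(1-c'/2)\operatorname{osc}_{\mathcal C_{\ell r}}\phi+Cr$. Iterating this inequality, and using the gradient bound near $T$, we obtain $|u(t,x)-u(t,y)|\le C|x-y|^\vartheta$ for all $t,x,y$ and some $\vartheta\in(0,1)$.

*Step 3: The gradient.* Let $G=1+\|\nabla u\|_\infty$, which is finite by Proposition 3.6. For $t\le T-T_0/2$ and $r^2\le T_0/2$, apply (A.1) on $[t,t+r^2]$ with terminal function $u(t+r^2,\cdot)$. Since $|H|\le CG^2$, (3.1) and Step 2 give

$$
|\nabla u(t,x)|\le Cr^{\vartheta-1}+CrG^2.
$$

Take $r=c/G$ with $c$ small. Then $G\le1+L_*+CG^{1-\vartheta}+G/2$, so $G\le C$. $\square$
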